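\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\title{Asymptotic optimality of the greedy allocation of a simulation budget for Gaussian process regression with Mat\'ern and Gaussian kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\IMSE}{\mathrm{IMSE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\maketitle

\section{Abstract}

In Gaussian process regression with heterogeneous noise, a simulation budget is commonly spent one run at a time, each run being placed where it most reduces the integrated mean squared error. We prove that this greedy rule is asymptotically optimal: from any initial design, its error after $T$ runs divided by the smallest error attainable with $T$ runs tends to one. The result holds in any dimension for the Gaussian kernel and for stationary kernels whose spectral density is continuous, positive and asymptotic to a power of a Euclidean norm. The latter class contains the isotropic Mat\'ern kernels of every regularity, and for it we also obtain the exact asymptotic learning curve and the limiting distribution of the runs. The domain is bounded and Lipschitz, and the noise variance and the weight of the error are continuous and positive. Some assumption on the kernel is necessary, since we construct a continuous kernel for which no sequence of runs is asymptotically optimal. For tensorised Mat\'ern kernels in dimension $d\geq2$ we only obtain optimality up to a constant factor.

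\paragraph{Keywords:} Gaussian process regression, learning curves, sequential design, heterogeneous noise, optimal allocation, sum rule.

\section{Introduction}

When a Gaussian process is used as a surrogate for a Monte-Carlo simulator, the user decides where the simulator is run and how often each run is repeated. The quality of this decision is measured by the Integrated Mean Squared Error (IMSE) of the surrogate, and its cost by the total number $T$ of runs.

Le Gratiet and Garnier \cite{LG12} computed the IMSE obtained when a fixed budget is spread over many random points and the noise is homogeneous. They deduced its rate of decay and used this rate to predict the budget needed for a prescribed precision. For a heterogeneous noise they gave the best allocation when the covariance matrix is diagonal, and they pointed out that the correlated case is an open problem.

In practice the correlated case is often treated by a myopic rule. One computes the decrease of the IMSE that a single additional run would bring at each location, performs the best run, and repeats. The criterion goes back to \cite{SWMW89}. The rule is known in active learning through \cite{Co96} and \cite{Seo00}, and it is the starting point of the sequential designs for stochastic simulators in \cite{BHGL19}. It does not need the final budget, but it never revises a decision. We ask how much is lost in this way.

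For regression with finitely many parameters, it is classical that algorithms of this type converge to an optimal design \cite{Wy70}, \cite{Fe72}. This corresponds to degenerate kernels. For non-degenerate kernels, consistency of a broad family of one-step rules is proved in \cite{BBG19}. Approximate submodularity gives guarantees on the reduction of the variance \cite{Bi17}, \cite{CR17}, which say little about the remaining variance once it is small. An approximation ratio for the remaining variance itself was recently obtained by Mussmann \cite{Mu26} in Bayesian linear regression. To our knowledge, it was not known for any of the usual non-degenerate kernels whether the ratio tends to one.

The difficulty is that the problem keeps changing. For a Mat\'ern kernel, each doubling of the budget brings a fixed proportion of new modes into play. Runs that were well placed for the old modes may be badly placed for the new ones, so a fixed fraction of the budget could be wasted at every scale.

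The main result of this paper is that no such waste persists. For isotropic Mat\'ern kernels of any regularity and in any dimension, on a bounded Lipschitz domain with a continuous positive noise variance and weight, the greedy rule attains the optimal learning curve with the optimal constant. A single sequence of runs therefore solves the allocation problem asymptotically for all large budgets at once. The form of the optimal density follows from a local balance of bias and variance, of a kind familiar in kernel smoothing \cite{Mul84}. The new point is that the greedy rule finds this density and loses nothing at small scales.

The proof rests on a sharp inequality valid for all designs: if the error of a design is not nearly optimal, then one more run decreases it at a relative rate strictly larger than that of the optimal learning curve. We derive it from a commutator sum rule, a type of identity used for Schr\"odinger operators by Harrell and Stubbe \cite{HS11}, together with the standard IMS localization method \cite{CFKS87}.

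Section \ref{model} sets up the model and Section \ref{convergence} states the theorems. Section \ref{examples} applies them to particular kernels and gives a counterexample. Section \ref{applications} deals with a prescribed precision and with an estimated noise variance. The longer proofs are in the appendices.

\section{Gaussian process regression with heterogeneous noise}\label{model}

Throughout the paper, $Q\subset\R^d$ is the closure of a bounded Lipschitz domain, $\eta$ is a continuous positive probability density on $Q$, and $\sigma$ is a continuous positive function on $Q$. The objective function is a centered Gaussian process $Z$ with a known continuous kernel $k$, which is not identically zero on $Q\times Q$. A run at $x$ returns $Z(x)$ plus an independent $\mathcal N(0,\sigma^2(x))$ error. The letters $c$ and $C$ denote positive constants that do not depend on the design or the budget.

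An \emph{allocation} is a finite nonnegative measure $s$ on $Q$, and its \emph{budget} is $s(Q)$. A design with $s_i$ replications at $x_i$ corresponds to $s=\sum_i s_i\delta_{x_i}$. Let $\HH$ be the reproducing kernel Hilbert space of $k$ on $Q$, and let $k_s$ be the reproducing kernel of $\HH$ for the norm
\[
\|u\|_s^2=\|u\|_\HH^2+\int_Q |u|^2\sigma^{-2}\,ds .
\]
For a design, $k_s$ is the conditional covariance of $Z$ given the runs. The mean squared error of the best predictor is
\begin{equation}\label{var}
v_s(x)=k_s(x,x)=\|k_s(x,\cdot)\|_s^2=\max_{u\in\HH}\big\{2u(x)-\|u\|_s^2\big\}.
\end{equation}
We set
\[
\IMSE(s)=\int_Q v_s(x)\eta(x)\,dx,\qquad \IMSE^*_T=\inf_{s(Q)=T}\IMSE(s).
\]
No strategy with $T$ runs has an expected error below $\IMSE_T^*$, even if it uses the outputs to choose the locations, because the conditional covariance depends on the locations only.

\paragraph{Example 1 (Uniform precision)} If $ds=\tau^{-1}\sigma^2\eta\,dx$, then $\IMSE(s)=\sum_p\tau\lambda_p/(\tau+\lambda_p)$, where $(\lambda_p)$ are the eigenvalues of $k$ in $L^2(\eta)$. This is the learning curve of \cite{LG12}.

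\medskip
The gain brought by one more run at $x$ is
\begin{equation}\label{gain}
D_s(x)=\IMSE(s)-\IMSE(s+\delta_x)=\frac{\psi_s(x)}{\sigma^2(x)+v_s(x)},\qquad
\psi_s(x)=\int_Q k_s(x,y)^2\eta(y)\,dy .
\end{equation}
Given a sequence $(x_i)_{i\geq1}$ in $Q$, with repetitions allowed, we write $s_T=\sum_{i\leq T}\delta_{x_i}$. We call the sequence \emph{greedy} if
\[
D_{s_T}(x_{T+1})\geq(1-o(1))\max_{x\in Q}D_{s_T}(x),\qquad T\to\infty .
\]
This definition allows any finite initial design and an approximate maximization. We also put
\[
g(s)=\max_{x\in Q}\ \psi_s(x)/\sigma^2(x).
\]

\begin{lem}\label{step}
Every greedy sequence satisfies $\IMSE(s_T)-\IMSE(s_{T+1})\geq(1-o(1))\,g(s_T)$.
\end{lem}

\emph{Proof.} Since $v_s(x)\leq k(x,x)$, we have $\max D_s\geq c\,g(s)$. The gains are summable, so $g(s_T)\to0$. The kernels $k_s$ are uniformly bounded and equicontinuous, because $\|k_s(x,\cdot)\|_\HH^2\leq k(x,x)$. Every uniform limit point of $k_{s_T}$ vanishes, since $\psi_{s_T}\to0$ and $\eta>0$. Hence $\max v_{s_T}\to0$, and (\ref{gain}) gives the claim. $\blacksquare$

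\section{Convergence of the learning curve of the greedy allocation}\label{convergence}

The main theorem concerns the following kernels.

\paragraph{Assumption (A)} We have $k(x,x')=(2\pi)^{-d}\int_{\R^d}e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$, where $S$ is even, continuous and positive. Moreover, for some $\alpha>d$ and some invertible matrix $M$,
\[
\lim_{|\omega|\to\infty}S(\omega)L(\omega)=1,\qquad L(\omega)=|M\omega|^\alpha .
\]

Under (A) we define
\[
\beta=1-\frac d\alpha,\qquad c_0=\frac1{(2\pi)^d}\int_{\R^d}\frac{d\omega}{1+L(\omega)},\qquad
c_*=c_0\Big(\int_Q(\eta\sigma^{2\beta})^{\frac1{1+\beta}}dx\Big)^{1+\beta},
\]
and we denote by $\rho_*$ the probability density on $Q$ proportional to $(\eta\sigma^{2\beta})^{1/(1+\beta)}$.

\begin{theo}\label{main}
Under Assumption (A), every greedy sequence satisfies
\[
\lim_{T\to\infty}\frac{\IMSE(s_T)}{\IMSE^*_T}=1,\qquad \lim_{T\to\infty}T^\beta\,\IMSE(s_T)=c_* ,
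\]
and $s_T/T$ converges weakly to $\rho_*(x)\,dx$.
\end{theo}

This follows from two statements about arbitrary allocations. The first is a lower bound.

\begin{prop}\label{lower}
Assume (A). Consider allocations $s$ with budgets $T\to\infty$ such that $s/T$ converges weakly to $\pi$, and let $\rho$ be the density of the absolutely continuous part of $\pi$. Then
\[
\liminf T^\beta\,\IMSE(s)\geq c_0\int_Q\eta\,\sigma^{2\beta}\rho^{-\beta}dx\geq c_* .
\]
The second inequality is strict unless $\pi=\rho_*\,dx$.
\end{prop}

The second carries most of the argument. Along the curve $c_*T^{-\beta}$, one run removes a fraction $\beta/T$ of the error, to first order. Every allocation that lies clearly above this curve offers a better run.

\begin{theo}\label{drift}
Assume (A). For every $\epsilon>0$ there are $\gamma>0$ and $T_0$ such that every allocation $s$ of budget $T\geq T_0$ satisfies
\[
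\IMSE(s)\geq(1+\epsilon)\,c_*T^{-\beta}\quad\Longrightarrow\quad g(s)\geq\frac{\beta+\gamma}{T}\,\IMSE(s).
\]
\end{theo}

Both statements are proved in full in Appendix \ref{appA}. We indicate here where the second comes from.

\medskip
\emph{Sketch of Proof.} In a small cube, $\eta$ and $\sigma$ are almost constant, and the design can be replaced by its periodic extension. The conditional covariance is then the inverse of $L+\xi$, where $L$ acts in the Fourier variable and the precision measure $\xi$ acts by multiplication. However irregular it is, $\xi$ commutes with multiplication by $e^{i\theta\cdot x}$. Differentiating in $\theta$ gives an exact identity in which $\xi$ does not appear. Together with two completions of a square, it yields
\[
(\text{mean precision})\times(\text{mean of }\psi_s)\ \geq\ \beta\times(\text{mean of }\eta v_s).
\]
Equality holds for a constant precision, and the remainder controls the excess error. Summing over the cubes gives the theorem.

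\medskip
\emph{Proof of Theorem \ref{main}.} Put $y_T=T^\beta\IMSE(s_T)$ and fix $\epsilon>0$. We always have $y_{T+1}\leq(1+\beta/T)y_T$. If $T$ is large and $y_T\geq(1+\epsilon)c_*$, then Lemma \ref{step} and Theorem \ref{drift} give
\[
y_{T+1}\leq\Big(1+\frac\beta T\Big)\Big(1-\frac{\beta+\gamma/2}T\Big)y_T\leq\Big(1-\frac\gamma{2T}\Big)y_T .
\]
Since $\sum1/T=\infty$, it follows that $\limsup y_T\leq(1+\epsilon)c_*$. On the other hand, the set of probability measures on $Q$ is weakly compact, so Proposition \ref{lower} gives $\liminf T^\beta\IMSE^*_T\geq c_*$. This proves the two limits. By the last part of Proposition \ref{lower}, every limit point of $s_T/T$ equals $\rho_*\,dx$. $\blacksquare$

\medskip
Infinitely smooth kernels do not satisfy (A). They are approached by a different argument, which uses only the optimal learning curve. Put $N(T)=T\,\IMSE^*_T$. This function is nondecreasing, because (\ref{var}) gives $v_{rs}\geq v_s/r$ for $r\geq1$.

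\begin{theo}\label{general}
Let $k$ be any continuous kernel and consider a greedy sequence.
\begin{enumerate}
\item[(i)] We have $\limsup\IMSE(s_T)/\IMSE_T^*\leq e/(e-1)$.
\item[(ii)] If $N(2T)/N(T)\to1$, then $\IMSE(s_T)/\IMSE^*_T\to1$.
\end{enumerate}
\end{theo}

\emph{Proof.} Let $s$ and $s'$ be allocations, with $s'(Q)=T'$, and put $I=\IMSE(s)$. Take $u=a\,k_s(x,\cdot)$ in formula (\ref{var}) for $v_{s'}(x)$ and integrate against $\eta$. This gives $\IMSE(s')\geq2aI-a^2(I+T'g(s))$. Optimizing in $a$ and $s'$, we get
\[
\frac1{\IMSE^*_{T'}}\leq\frac1I+\frac{T'g(s)}{I^2}.
\]
Write $I_t=\IMSE(s_t)$. By Lemma \ref{step} there are $\epsilon_t\in[0,1]$ tending to zero such that, for every $T'>0$,
\begin{equation}\label{recip}
\frac1{I_{t+1}}-\frac1{I_t}\geq\frac{1-\epsilon_t}{T'}\Big(\frac1{\IMSE^*_{T'}}-\frac1{I_t}\Big).
\end{equation}
Note that $I_t\geq\IMSE_T^*$ for $t\leq T$. With $T'=T$, iteration of (\ref{recip}) gives $1/\IMSE_T^*-1/I_T\leq(e^{-1}+o(1))/\IMSE^*_T$, which is (i). With $T'=rT$ and $r>1$, summation over $t<T$ gives
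\[
\frac{\IMSE_T^*}{I_T}\geq(1-o(1))\Big(\frac{N(T)}{N(rT)}-\frac1r\Big).
\]
Letting $T\to\infty$ and then $r\to\infty$ proves (ii). $\blacksquare$

\paragraph{Remark 1} Part (i) is an approximation ratio of the kind first obtained in \cite{Mu26}, and it is included for comparison. Part (ii) does not apply under (A), where $N(2T)/N(T)\to2^{d/\alpha}$.

\section{Examples of learning curves}\label{examples}

\paragraph{Example 2 (Degenerate kernels)} By Example 1, the nondecreasing function $N$ is bounded. Theorem \ref{general}(ii) applies and recovers the classical finite-dimensional result.

\paragraph{Example 3 (The $d$-D Mat\'ern covariance kernel)} For the isotropic Mat\'ern kernel with regularity $\nu>0$ and length $l$, the density $S(\omega)$ is proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$. Assumption (A) holds with $\alpha=2\nu+d$, and it is preserved by a linear change of coordinates. The greedy rule is therefore asymptotically optimal, with
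\[
\IMSE(s_T)\sim c_*T^{-\frac{2\nu}{2\nu+d}},\qquad \rho_*\propto\eta^{\frac{2\nu+d}{4\nu+d}}\,\sigma^{\frac{4\nu}{4\nu+d}} .
\]
The exponent of $\sigma$ increases from $0$ to $1$ with the regularity. For instance, for $k(x,x')=e^{-|x-x'|/l}$ on $[0,1]$ with $\eta=1$, the runs have limiting density proportional to $\sigma^{2/3}$ and
\[
\IMSE(s_T)\sim\frac1{\sqrt{2lT}}\Big(\int_0^1\sigma(x)^{2/3}dx\Big)^{3/2}.
\]

\paragraph{Example 4 (The $d$-D Gaussian covariance kernel)} The next statement is proved in Appendix \ref{appB}.

\begin{prop}\label{gauss}
Let $k(x,x')=a\exp(-|M(x-x')|^2/2)$, with $a>0$ and $M$ invertible. Then $N(2T)/N(T)\to1$. Hence every greedy sequence satisfies $\IMSE(s_T)/\IMSE^*_T\to1$.
\end{prop}

\paragraph{Example 5 (The tensorised Mat\'ern covariance kernel)} For $d\geq2$ this kernel does not satisfy (A). Theorem \ref{general}(i) applies, but we do not know whether the ratio tends to one.

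\paragraph{Example 6 (A kernel with no optimal sequence)} Asymptotic optimality cannot hold for all kernels, either for the greedy rule or for any other rule that ignores the final budget.

\begin{prop}\label{counter}
For $Q=[0,1]$ and $\eta=\sigma=1$, there is a continuous kernel such that every sequence of runs satisfies $\limsup\IMSE(s_T)/\IMSE^*_T>1$.
\end{prop}

\emph{Proof.} Let $\varphi:[0,1]\to\R^2$ make three round trips from the origin, to the tips $(1,1)$, $(1,-1)$ and $(\sqrt{3/2},0)$. Each of the six legs is linear and takes time $1/6$. Consider the process $X\cdot\varphi(x)$ with $X\sim\mathcal N(0,\mathrm{diag}(1,1/2))$. We have $\int\varphi\varphi^{\top}=\frac19\mathrm{diag}(7/2,2)$.

Suppose that a budget $t$ is used, of which $a$ goes to the third trip. The diagonal entries of the conditional precision matrix of $X$ are at most $1+t+a/2$ and $2+t-a$. The IMSE is thus at least
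\[
h(t,a)=\frac19\Big(\frac{7/2}{1+t+a/2}+\frac2{2+t-a}\Big),
\]
with equality when the tips receive $(t-a)/2$, $(t-a)/2$ and $a$. The function $h$ is convex, decreasing in $t$ and strictly convex in $a$. Since $\partial_ah(1,0)<0<\partial_ah(20,0)$, its minimizer over $a\in[0,t]$ is some $a_1>0$ for $t=1$, and is $0$ for $t=20$.

For $j\geq1$, cut $[2^{-j},2^{1-j}]$ into $n_j=2^{j^2}$ equal pieces. On each piece place an independent rescaled copy of this process, multiplied by $n_j^{-1/2}$. With $Z(0)=0$, the resulting kernel is continuous.

Take $T=tn_j^2$ with $t\in\{1,20\}$. If $an_j^2$ runs fall in the third trips of level $j$, then Jensen's inequality shows that this level contributes at least $2^{-j}n_j^{-1}h(t,a)$. Equality holds when all pieces use the allocation on the tips described above. The higher levels contribute $O(1/n_{j+1})$. The lower levels contribute $O(2^{j/2}n_{j-1}/n_j^2)$ if a budget $2^{-j/2}n_j^2=o(T)$ is shared equally among their tips. Both terms are $o(2^{-j}/n_j)$, so
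\[
\IMSE^*_T\sim2^{-j}n_j^{-1}\min_ah(t,a).
\]
Rounding to integer numbers of runs does not affect this equivalence. An asymptotically optimal sequence would have $a\to a_1$ for $T=n_j^2$ and $a\to0$ for $T=20n_j^2$. This is impossible, because the second design contains the first. $\blacksquare$

\section{Applications of the greedy allocation}\label{applications}

In this section we assume (A).

\subsection{Budget needed for a prescribed precision}

Run the greedy rule until the IMSE falls below $\bar\varepsilon$. By Theorem \ref{main}, the number of runs is equivalent to $(c_*/\bar\varepsilon)^{1/\beta}$ as $\bar\varepsilon\to0$, and so is the smallest budget with which any allocation reaches this precision. To first order, nothing is gained by predicting the budget before allocating it.

By Proposition \ref{lower}, allocations with another limiting density $\rho$ need asymptotically at least
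\[
\Big(\frac{c_0}{c_*}\int_Q\eta\,\sigma^{2\beta}\rho^{-\beta}dx\Big)^{1/\beta}>1
\]
times as many runs. When $\eta$ is constant and $\sigma$ is not, this applies to the uniform allocation. It also applies to $\rho\propto\sigma$, which is the large-budget form of the diagonal rule used in the application of \cite{LG12}.

\subsection{Allocation with an estimated noise variance}

The noise variance is often learned during the experiment. The following statement is deterministic, so it applies on the event that the chosen estimator converges uniformly.

\begin{prop}\label{plugin}
Assume (A), and let $\hat\sigma_T$ be continuous positive functions converging uniformly to $\sigma$. Suppose that, for all large $T$, the point $x_{T+1}$ maximizes the gain (\ref{gain}) computed with $\hat\sigma_T$ in place of $\sigma$. Then the sequence is greedy, and Theorem \ref{main} applies to it.
\end{prop}

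\emph{Proof.} Write $s=s_T$, $\bar v=\max v_s$ and $\epsilon=\max|\sigma^2/\hat\sigma_T^2-1|$. Let $u=k_s(x,\cdot)$, and mark with a hat the quantities computed with $\hat\sigma_T$. The two reproducing properties give
\[
\langle u-\hat u,h\rangle_s=\int\hat u\,h\,(\hat\sigma_T^{-2}-\sigma^{-2})\,ds,\qquad h\in\HH .
\]
Hence $\|u-\hat u\|_s\leq\epsilon\|\hat u\|_s$, and so $\|u-\hat u\|_s\leq2\epsilon\sqrt{v_s(x)}$ when $\epsilon\leq1/2$. In particular $|\hat v_s-v_s|\leq2\epsilon v_s$. By Lemma \ref{apriori} below,
\[
\big(\hat\psi_s(x)^{1/2}-\psi_s(x)^{1/2}\big)^2\leq C\|u-\hat u\|^2_{L^2(Q)}\leq C\epsilon^2\bar v^{1+1/\beta}\leq C\epsilon^2g(s).
\]
Therefore $\max|\hat D_s-D_s|\leq C\epsilon\,g(s)\leq C\epsilon\max D_s$, and $\epsilon\to0$. $\blacksquare$

\section{Conclusion}

For isotropic Mat\'ern kernels and for the Gaussian kernel, with a continuous positive noise variance and weight on a bounded Lipschitz domain, choosing each run myopically is asymptotically as good as solving the full allocation problem. In the Mat\'ern case the rule corrects itself: any excess error creates a run whose gain is larger than the optimal learning curve requires.

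Two questions remain. Our localization argument gives no rate for the convergence of the ratio to one. It also leaves open the tensorised Mat\'ern kernel, for which the elementary inequality (\ref{convex}) below has no direct analogue.

\appendix

\section{Proof of the main theorem}\label{appA}

We assume (A) throughout this appendix. The space $\HH$ consists of the restrictions to $Q$ of the functions of $H^{\alpha/2}(\R^d)$, and $\|u\|_\HH$ is the least value, over the extensions $\tilde u$ of $u$, of the equivalent norm
\[
\|\tilde u\|_S=\|S^{-1/2}\tilde u\|_{L^2(\R^d)} .
\]
Here $S^{-1/2}$ acts as a Fourier multiplier. For $w>0$ we put
\[
\Phi(w)=\frac1{(2\pi)^d}\int\frac{d\omega}{L(\omega)+w}=c_0w^{-\beta},\qquad
\Psi(w)=\frac1{(2\pi)^d}\int\frac{d\omega}{(L(\omega)+w)^2}=\beta c_0w^{-1-\beta}.
\]
The function $w_*=\rho_*/\sigma^2$ satisfies
\begin{equation}\label{euler}
\int_Q\sigma^2w_*\,dx=1,\qquad\int_Q\eta\,\Phi(w_*)\,dx=c_*,\qquad\eta\,\Psi(w_*)=\beta c_*\sigma^2 .
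\end{equation}

\subsection{Two a priori bounds}

\begin{lem}\label{apriori}
Let $s$ be an allocation and $\bar v=\max_Qv_s$. Then
\[
\bar v\leq C\,g(s)^{\beta/(1+\beta)},\qquad\text{and}\qquad \|h\|_{L^2(Q)}^2\leq C\bar v^{1/\beta}\|h\|_s^2\quad\text{for all }h\in\HH .
\]
\end{lem}

\emph{Proof.} Stein's extension operator $h\mapsto\tilde h$ for Lipschitz domains is bounded on all the spaces $H^m$, $m=0,1,\dots$, simultaneously \cite{St70}. By interpolation it is bounded on $H^{\alpha/2}$. Agmon's inequality on $\R^d$ then gives
\[
\max_Q|h|\leq C\|h\|_\HH^{1-\beta}\|h\|_{L^2(Q)}^\beta .
\]
For $h=k_s(x,\cdot)$ we have $\|h\|_\HH^2\leq v_s(x)$ and $\|h\|^2_{L^2(Q)}\leq Cg(s)$. Thus $v_s(x)^2\leq Cv_s(x)^{1-\beta}g(s)^\beta$, which is the first bound.

For the second, fix $\chi\in C_c^\infty(\R^d)$ with $\chi(0)=1$, and put $\chi_x=\chi((\cdot-x)/r)$ for $r>0$. Plancherel's formula gives
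\[
\int_{\R^d}\|\chi_x\tilde h\|^2_{H^{\alpha/2}}\,dx\leq Cr^d\big(\|\tilde h\|_{H^{\alpha/2}}^2+r^{-\alpha}\|\tilde h\|_{L^2}^2\big).
\]
Integrating the inequality $h(x)^2\leq\bar v\|\chi_xh\|_s^2$ over $Q$, we obtain
\[
\|h\|^2_{L^2(Q)}\leq C\bar vr^d\|h\|_s^2+C\bar vr^{d-\alpha}\|h\|_{L^2(Q)}^2 .
\]
We choose $r$ so that the last coefficient equals $1/2$. Then $\bar vr^d$ is a constant multiple of $\bar v^{1/\beta}$. $\blacksquare$

\subsection{The periodic case}

Let $U$ be a half-open cube of side $\ell$, identified with a torus $\TT$. The functions $e_p(x)=|U|^{-1/2}e^{ip\cdot x}$, for $p\in(2\pi/\ell)\mathbb Z^d$, form an orthonormal basis of the complex space $L^2(\TT)$. Let $\xi$ be a finite measure on $\TT$ with $\xi\geq dx$. For $\theta\in\R^d$, consider the Hermitian forms
\[
a_\theta(u)=\sum_pL(p+\theta)|\langle u,e_p\rangle|^2,\qquad A_\theta(u)=a_\theta(u)+\int|u|^2d\xi
\]
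on $H^{\alpha/2}(\TT)\subset C(\TT)$. The form $A_\theta$ is bounded and coercive. Its inverse $C_\theta$ is the positive operator on $L^2(\TT)$ defined by $A_\theta(C_\theta h,u)=\langle h,u\rangle$. With $\Theta=[-\pi/\ell,\pi/\ell]^d$, we set
\begin{equation}\label{FG}
m=\frac{\xi(\TT)}{|U|},\qquad F=\frac1{(2\pi)^d}\int_\Theta\tr\,C_\theta\,d\theta,\qquad G=\frac1{(2\pi)^d}\int_\Theta\tr\,C_\theta^2\,d\theta .
\end{equation}
Thus $|U|F$ and $|U|G$ are the means of $\tr\,C_\theta$ and $\tr\,C_\theta^2$ over $\Theta$.

\begin{lem}\label{periodic}
We have $F\geq\Phi(m)$. Moreover, there is a constant $c_1$ depending only on $L$ such that, for all $w>0$ and $\kappa>0$,
\begin{equation}\label{key}
wG+(m-w)\Psi(w)\geq(\beta+\kappa)F-(\kappa+c_1\kappa^{1+\beta})\Phi(w).
\end{equation}
\end{lem}

\emph{Proof.} We write $\omega_p=p+\theta$, $L_p=L(\omega_p)$ and
\[
c_{qp}=\langle C_\theta e_p,e_q\rangle,\qquad b_p=\frac1{L_p+w},\qquad r_{qp}=c_{qp}-b_p\mathbf 1_{q=p}.
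\]
Note that $|c_{qp}|=|c_{pq}|$. For an array $X_{qp}(\theta)$, put $[X_{qp}]=(2\pi)^{-d}\int_\Theta\sum_{p,q}X_{qp}\,d\theta$. Then $G=[\,|c_{qp}|^2]$, and we define
\[
B=[L_q|c_{qp}|^2],\qquad E=[L_q|r_{qp}|^2],\qquad R=[\,|r_{qp}|^2].
\]
Since $A_\theta(e^{ip\cdot x}u)=A_{\theta+p}(u)$, there is a single function $f$ on $\R^d$ such that $c_{pp}=f(\omega_p)$. In particular $F=(2\pi)^{-d}\int f$. From $c_{pp}=\sup_u|\langle e_p,u\rangle|^2/A_\theta(u)$ and $A_\theta(e_p)=L_p+m$ we get
\begin{equation}\label{fbounds}
\frac1{L+m}\leq f\leq\frac1{L+1}.
\end{equation}
Hence $\Phi(m)\leq F<\infty$. Also $\sum_q(L_q+1)|c_{qp}|^2\leq A_\theta(C_\theta e_p)=c_{pp}$, so $B$, $G$, $E$ and $R$ are finite.

\smallskip
\emph{Step 1: the sum rule.} As $\alpha>1$, the function $L$ is $C^1$ and $|\nabla L(\omega)|\leq C|\omega|^{\alpha-1}$. Therefore $\theta\mapsto A_\theta$ is $C^1$ for the norm of bounded forms on $H^{\alpha/2}(\TT)$. Differentiating the inverse shows that $f$ is $C^1$ and
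\[
\nabla f(\omega_p)=-\sum_q\nabla L(\omega_q)\,|c_{qp}|^2 .
\]
Since $|\omega_p|\,|\nabla L(\omega_q)|\leq C(L_p+L_q)$ and $B<\infty$, the function $|\omega|\,|\nabla f(\omega)|$ is integrable. Integration by parts gives $d\int f=-\int\omega\cdot\nabla f$, that is,
\begin{equation}\label{sumrule}
d\,F=\Big[\tfrac12\big(\omega_p\cdot\nabla L(\omega_q)+\omega_q\cdot\nabla L(\omega_p)\big)|c_{qp}|^2\Big],
\end{equation}
with absolute convergence. For $p=q$ the coefficient equals $\alpha L_p$. For $p\neq q$, put $y=|M\omega_p|$ and $z=|M\omega_q|$. Since $(y-z)(y^{\alpha-1}-z^{\alpha-1})\geq0$, we have
\begin{equation}\label{convex}
\omega_p\cdot\nabla L(\omega_q)+\omega_q\cdot\nabla L(\omega_p)\geq-\alpha(yz^{\alpha-1}+zy^{\alpha-1})\geq-\alpha(L_p+L_q).
\end{equation}
Let $B'$ be the part of $B$ that comes from the terms $p\neq q$. Then $B'\leq E$, and (\ref{sumrule}) gives $d\,F\geq\alpha(B-B')-\alpha B'$. Consequently
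\begin{equation}\label{one}
B\leq(1-\beta)F+2E .
\end{equation}

\emph{Step 2: two squares.} Expanding $|r_{qp}|^2$, we find
\[
\sum_q(L_q+w)|r_{qp}|^2=\sum_q(L_q+w)|c_{qp}|^2-2c_{pp}+b_p .
\]
Since $\xi\geq0$, we also have
\[
\sum_qL_q|r_{qp}|^2\leq A_\theta(C_\theta e_p-b_pe_p)=c_{pp}-2b_p+b_p^2(L_p+m)=c_{pp}-b_p+(m-w)b_p^2 .
\]
After summation in $p$ and integration in $\theta$, these become
\begin{equation}\label{two}
E+wR=B+wG-2F+\Phi(w),\qquad E\leq F-\Phi(w)+(m-w)\Psi(w).
\end{equation}
Combining (\ref{one}) and (\ref{two}), we obtain
\begin{equation}\label{three}
wG\geq wR-E+(1+\beta)F-\Phi(w)\geq wR+\beta F-(m-w)\Psi(w).
\end{equation}

\emph{Step 3: the remainder.} Put $h=f-1/(L+w)$. Then $R\geq(2\pi)^{-d}\int h^2$ and $(2\pi)^{-d}\int h=F-\Phi(w)$. On $\{L\leq w/\kappa\}$ we use $wh^2\geq\kappa h-\kappa^2/(4w)$. On the complement we use $wh^2\geq0\geq\kappa h-\kappa/L$, which follows from (\ref{fbounds}). By homogeneity, $|\{L\leq t\}|=Ct^{1-\beta}$ and $\int_{L>t}L^{-1}=C't^{-\beta}$. Hence
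\[
wR\geq\kappa\,(F-\Phi(w))-c_1\kappa^{1+\beta}\Phi(w).
\]
Inserting this in (\ref{three}) proves (\ref{key}). $\blacksquare$

\subsection{Reduction to the periodic case}

Suppose now that $\overline U\subset Q$, and fix $\delta\in(0,1)$. Choose concentric cubes $U'\Subset U''\Subset U$ with $|U\setminus U'|=\delta|U|$, and smooth functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $\chi_0$ equals $1$ on $U'$ and has compact support in the interior of $U''$;
\item $\chi_1^2+\chi_2^2=1$ on $\TT$, $\chi_1$ has compact support in the interior of $U$, and $\chi_2=0$ on $U''$.
\end{itemize}
A function with compact support in the interior of $U$ is regarded as a function on both $\TT$ and $\R^d$. The space $\HH$ is complexified where needed.

\begin{lem}\label{norms}
There is $K\geq1$, depending on $k$, $U$, $\delta$ and these cut-off functions, such that for all $\theta\in\Theta$,
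\begin{align}
\|\chi_1u\|_\HH^2+a_\theta(\chi_2u)&\leq(1+\delta)a_\theta(u)+K\|u\|^2_{L^2(U)},& u&\in H^{\alpha/2}(\TT),\label{N1}\\
a_\theta(\chi_0u)&\leq(1+\delta)\|u\|_\HH^2+K\|u\|^2_{L^2(U)},& u&\in\HH.\label{N2}
\end{align}
\end{lem}

\emph{Proof.} Let $J$ be the Fourier multiplier with symbol $(1+|M\omega|^2)^{\alpha/4}$, on $\R^d$ or on $\TT$. We use three facts.

(a) For each $\epsilon>0$, the symbols $1/S$ and $L(\cdot+\theta)$ differ from $J^2$ by at most $\epsilon J^2+C_\epsilon$, uniformly in $\theta\in\Theta$.

(b) If $u$ is supported in a fixed compact subset of the interior of $U$, then $\|Ju\|^2_{L^2(\R^d)}$ and $\|Ju\|^2_{L^2(\TT)}$ differ by at most $C\|u\|_{L^2}^2$. This follows from Poisson summation, because the convolution kernel of $J^2$ is smooth and rapidly decreasing away from the origin.

(c) For $\chi\in C^\infty(\TT)$ or $\chi\in C_c^\infty(\R^d)$, the commutator $J\chi-\chi J$ is compact from $H^{\alpha/2}$ to $L^2$. Indeed, the Fourier kernel of $(J\chi-\chi J)J^{-1}$ is proportional to $\hat\chi(\omega-\omega')(J(\omega)/J(\omega')-1)$, and
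\[
|J(\omega)/J(\omega')-1|\leq C(1+|\omega-\omega'|)^{\alpha/2+2}/(1+|\omega'|).
\]
The part $|\omega'|\leq r$ is Hilbert--Schmidt, and the rest has norm $O(1/r)$ by Schur's test.

On $\TT$, fact (c) implies $\|(J\chi_i-\chi_iJ)u\|\leq\epsilon\|Ju\|+C_\epsilon\|u\|$ for every $\epsilon>0$. Since $\chi_1^2+\chi_2^2=1$, it follows that, for every $\epsilon>0$,
\[
\|J(\chi_1u)\|^2+\|J(\chi_2u)\|^2\leq(1+\epsilon)\|Ju\|^2+C_\epsilon\|u\|^2 .
\]
With (a), (b) and $\|\chi_1u\|_\HH\leq\|\chi_1u\|_S$, this gives (\ref{N1}).

For (\ref{N2}), by (a) and (b) it is enough to show that, for every $\epsilon>0$,
\[
\|J(\chi_0u)\|_{L^2(\R^d)}^2\leq(1+\epsilon)\|u\|_S^2+C_\epsilon\|u\|_{L^2(U)}^2,\qquad u\in H^{\alpha/2}(\R^d).
\]
If this fails, there are $u_n$ with $\|u_n\|_S=1$ and $\|J(\chi_0u_n)\|^2>1+\epsilon+n\|u_n\|^2_{L^2(U)}$. The left side is bounded, so a subsequence converges weakly to a function $u$ that vanishes on $U$. Then $z_n=u_n-u$ tends weakly to zero, $\limsup\|z_n\|_S\leq1$, and
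\[
J(\chi_0u_n)=J(\chi_0z_n)=\chi_0S^{-1/2}z_n+\chi_0(J-S^{-1/2})z_n+(J\chi_0-\chi_0J)z_n .
\]
The last term tends to zero by (c). The operator $\chi_0(J-S^{-1/2})$ is also compact from $H^{\alpha/2}$ to $L^2$, because the symbol $1-S^{-1/2}/J$ is bounded and vanishes at infinity. Thus $\limsup\|J(\chi_0u_n)\|\leq1$, a contradiction. $\blacksquare$

\medskip
Given an allocation $s$ of budget $T$, define the following measure on $\TT$:
\[
\xi=\sigma^{-2}s|_U+\big(K+T\,\mathbf 1_{U\setminus U''}\big)\,dx .
\]

\begin{lem}\label{local}
For this measure, the quantities (\ref{FG}) satisfy
\begin{align}
|U|m&\leq\int_U\sigma^{-2}ds+(K+\delta T)|U|,\label{Lm}\\
|U|F&\leq(1+\delta)\Big(\int_Uv_s+\delta|U|\Phi(T)\Big),\label{LFup}\\
(|U|G)^{1/2}&\leq(1+\delta)\Big\{\Big(\iint_{U\times U}k_s^2\Big)^{1/2}+\big(\delta|U|\Psi(T)\big)^{1/2}\Big\},\label{LG}\\
|U|F&\geq(1-\delta)\int_{U'}v_s-2K\iint_{U\times U}k_s^2 .\label{LFlow}
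\end{align}
\end{lem}

\emph{Proof.} The bound (\ref{Lm}) is immediate. By (\ref{N1}), and since $\chi_2$ vanishes on $U''$,
\[
\|\chi_1u\|_s^2+a_\theta(\chi_2u)+T\|\chi_2u\|^2\leq(1+\delta)A_\theta(u).
\]
Let $P$ be the integral operator with kernel $k_s$ on $L^2(U)$, and let $P_\theta$ be the operator with $P_\theta e_p=e_p/(L(p+\theta)+T)$. For $h\in L^2(U)$ we have $\langle h,u\rangle=\langle\chi_1h,\chi_1u\rangle+\langle\chi_2h,\chi_2u\rangle$. The Cauchy--Schwarz inequality gives
\[
|\langle h,u\rangle|^2\leq\big(\langle P\chi_1h,\chi_1h\rangle+\langle P_\theta\chi_2h,\chi_2h\rangle\big)(1+\delta)A_\theta(u).
\]
Taking the supremum over $u$, we obtain the operator inequality
\[
0\leq C_\theta\leq(1+\delta)(\chi_1P\chi_1+\chi_2P_\theta\chi_2).
\]
As $\int\chi_2^2\leq\delta|U|$, the means over $\Theta$ of $\tr(\chi_2P_\theta\chi_2)$ and of $\|\chi_2P_\theta\|^2_{\mathrm{HS}}$ are at most $\delta|U|\Phi(T)$ and $\delta|U|\Psi(T)$. The trace and the Hilbert--Schmidt norm are monotone on positive operators, so (\ref{LFup}) and (\ref{LG}) follow.

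Finally, the kernel of $C_\theta$ is the reproducing kernel of $A_\theta$. For $y\in U'$ and $u=k_s(y,\cdot)$, we use the test function $\chi_0u$ and (\ref{N2}):
\[
C_\theta(y,y)\geq2u(y)-A_\theta(\chi_0u)\geq2u(y)-(1+\delta)\|u\|_s^2-2K\|u\|^2_{L^2(U)} .
\]
Since $u(y)=\|u\|_s^2=v_s(y)$, integration over $U'$ gives (\ref{LFlow}). $\blacksquare$

\medskip
In the next two subsections, $\mathcal U_\ell$ is the finite family of half-open cubes of the grid $\ell\mathbb Z^d$ whose closures lie in $Q$. The part of $Q$ that they do not cover has volume tending to zero with $\ell$.

\subsection{Proof of Proposition \ref{lower}: the lower bound}

Fix $U\in\mathcal U_\ell$. By weak convergence, $\limsup T^{-1}\int_U\sigma^{-2}ds\leq\int_{\overline U}\sigma^{-2}d\pi$. We combine $F\geq\Phi(m)$ with (\ref{Lm}) and (\ref{LFup}), and we let $T\to\infty$ and then $\delta\to0$. With the convention $\Phi(0)=\infty$, this gives
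\[
\liminf T^\beta\int_Uv_s\geq|U|\,\Phi\Big(\frac1{|U|}\int_{\overline U}\sigma^{-2}d\pi\Big).
\]
Multiply by $\min_{\overline U}\eta$, sum over $\mathcal U_\ell$, and let $\ell\to0$. Lebesgue's differentiation theorem and Fatou's lemma give the first inequality of the proposition. If $\int\eta\sigma^{2\beta}\rho^{-\beta}$ is finite, H\"older's inequality gives
\[
\int_Q(\eta\sigma^{2\beta})^{\frac1{1+\beta}}\leq\Big(\int_Q\eta\sigma^{2\beta}\rho^{-\beta}\Big)^{\frac1{1+\beta}}\Big(\int_Q\rho\Big)^{\frac\beta{1+\beta}} .
\]
Since $\int\rho\leq1$, the second inequality follows. Equality requires $\int\rho=1$ and $\rho$ proportional to $\rho_*$, that is, $\pi=\rho_*\,dx$. $\blacksquare$

\subsection{Proof of Theorem \ref{drift}: the gain of one more run}

Suppose that the theorem fails for some $\epsilon>0$. Then there is a sequence of allocations $s$, with budgets $T\to\infty$, such that
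\[
T^\beta\IMSE(s)\geq(1+\epsilon)c_*,\qquad Tg(s)\leq(\beta+o(1))\IMSE(s).
\]
By Lemma \ref{apriori}, $Tg(s)\leq Cg(s)^{\beta/(1+\beta)}$, and hence
\begin{equation}\label{bounded}
g(s)\leq CT^{-1-\beta},\qquad\max_Qv_s\leq CT^{-\beta}.
\end{equation}
Along a subsequence, $T^{1+\beta}g(s)\to\bar g$ and $T^\beta\IMSE(s)\to\bar I$, where these finite limits satisfy
\begin{equation}\label{absurd}
\bar I\geq(1+\epsilon)c_*,\qquad\bar g\leq\beta\bar I .
\end{equation}

Fix $\kappa>0$ and $\ell>0$. For $U\in\mathcal U_\ell$, let $\eta_U$, $\sigma_U$ and $w_U$ be the values of $\eta$, $\sigma$ and $w_*$ at the center of $U$. By the definition of $g(s)$,
\begin{equation}\label{useg}
\Big(\min_{\overline U}\eta\Big)\iint_{U\times U}k_s^2\leq\int_U\psi_s\leq g(s)\int_U\sigma^2 .
\end{equation}
Along a further subsequence, the following finite limits therefore exist for all $U\in\mathcal U_\ell$:
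\[
f_U=\lim T^\beta\int_Uv_s,\qquad g_U=\lim T^{1+\beta}\iint_{U\times U}k_s^2,\qquad m_U=\lim\frac1T\int_U\sigma^{-2}ds .
\]
We apply (\ref{key}) to the measure of Lemma \ref{local}, with $w=Tw_U$. We multiply by $T^\beta|U|$ and use (\ref{Lm}), (\ref{LG}) and (\ref{LFlow}). As $T\to\infty$, the terms containing $K$ are $O(1/T)$. By (\ref{bounded}), $T^\beta\int_{U\setminus U'}v_s\leq C\delta|U|$. Letting $T\to\infty$ and then $\delta\to0$, we obtain
\[
w_Ug_U+(m_U-w_U|U|)\Psi(w_U)\geq(\beta+\kappa)f_U-(\kappa+c_1\kappa^{1+\beta})|U|\Phi(w_U).
\]

We now multiply by $\eta_U$ and sum over $\mathcal U_\ell$. In the following estimates, $o(1)$ refers to $\ell\to0$. By (\ref{useg}) and (\ref{euler}),
\[
\sum_U\eta_Uw_Ug_U\leq(1+o(1))\,\bar g\sum_U\sigma_U^2w_U|U|=\bar g+o(1).
\]
The constraint $s(Q)=T$ gives $\sum_U\sigma_U^2m_U\leq1+o(1)$. Hence, by (\ref{euler}),
\[
\sum_U\eta_U(m_U-w_U|U|)\Psi(w_U)=\beta c_*\sum_U\sigma_U^2(m_U-w_U|U|)\leq o(1).
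\]
By (\ref{bounded}) and (\ref{euler}),
\[
\sum_U\eta_Uf_U=\bar I+o(1),\qquad\sum_U\eta_U|U|\Phi(w_U)=c_*+o(1).
\]
Letting $\ell\to0$, we conclude that
\[
\bar g\geq\beta\bar I+\kappa(\bar I-c_*)-c_1c_*\kappa^{1+\beta}\geq\beta\bar I+\kappa c_*(\epsilon-c_1\kappa^\beta).
\]
For $\kappa$ small this contradicts (\ref{absurd}). $\blacksquare$

\section{Proof of Proposition \ref{gauss}}\label{appB}

After a linear change of variables and a rescaling of $\sigma$, we may assume $k(x,x')=e^{-|x-x'|^2/2}$. Since $Q$ has nonempty interior, the functions $e^{-|x|^2/2}x^j/\sqrt{j!}$, $j\in\mathbb N^d$, form an orthonormal basis of $\HH$. Let $V_m$ be the span of those with $|j|\leq m$, and let $\Pi_m$ be the orthogonal projection of $\HH$ onto $V_m$. Write $\|\cdot\|_\eta$ for the norm of $L^2(\eta)$. There is $b\geq1$ such that, for $m\geq1$,
\begin{equation}\label{taylor}
\|u\|_\HH^2\leq b^mm!\,\|u\|_\eta^2\quad(u\in V_m),\qquad \max_Q|u-\Pi_mu|^2\leq\frac{b^m}{m!}\|u\|_\HH^2\quad(u\in\HH).
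\end{equation}
The first bound holds because the coefficients of a polynomial of degree $m$ are at most $C^m$ times its $L^2$ norm on a fixed cube in $Q$, as an expansion in Legendre polynomials shows. The second follows from the remainder of the exponential series.

Let $m_-$ be the largest $m$ with $b^mm!\leq T/\log T$, and let $m_+$ be the smallest $m$ with $m!/b^m\geq T$. For large $T$ we have $m_-\leq m_+$, and both are equivalent to $\log T/\log\log T$. Hence $\dim V_{m_+}-\dim V_{m_-}=o(m_-^d)$.

\smallskip
\emph{A lower bound.} Let $n$ be the largest odd integer with $d(n-1)\leq m_-$. The function $p(z)=\sin(n\arcsin z)/(nz)$ is a polynomial of degree $n-1$, with $p(0)=1$ and $|p(z)|\leq\min(1,1/(n|z|))$ on $[-1,1]$. For $y\in Q$ put
\[
u_y(x)=e^{(|y|^2-|x|^2)/2}\prod_{i=1}^dp\Big(\frac{x_i-y_i}{\mathrm{diam}\,Q}\Big).
\]
Then $u_y\in V_{m_-}$ and $u_y(y)=1$. The integral of $u_y(x)^2$ over $Q$, in either variable, is at most $Cm_-^{-d}$. By (\ref{taylor}), every allocation of budget $T$ satisfies $\int\|u_y\|_s^2\eta(y)dy\leq CTm_-^{-d}$. Using a common multiple of the $u_y$ in (\ref{var}), we get
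\begin{equation}\label{glow}
\IMSE_T^*\geq c\,m_-^d/T .
\end{equation}

\emph{Doubling the budget.} Fix $\epsilon>0$. Take an allocation of budget $T$ whose IMSE is $(1+o(1))\IMSE_T^*$, and add $\epsilon T\sigma^2\eta\,dx$ to it. The resulting allocation $s$ has budget $T_1\in[T,(1+C\epsilon)T]$, and its IMSE is no larger. Put $\xi=\sigma^{-2}s$, so that
\begin{equation}\label{floor}
\|u\|_\eta^2\leq\frac1{\epsilon T}\int u^2d\xi .
\end{equation}
The kernel $2k_{2s}$ is the reproducing kernel for the norm $\|u\|_\circ^2=\frac12\|u\|_\HH^2+\int u^2d\xi$. Thus $2\,\IMSE(2s)=\sum_j\|u_j\|_\eta^2$ for any basis $(u_j)$ of $\HH$ that is orthonormal for $\|\cdot\|_\circ$. We take a basis of $V_{m_-}$, complete it to a basis of $V_{m_+}$, and then to a basis of $\HH$.

On $V_{m_-}$, (\ref{taylor}) and (\ref{floor}) give $\|u\|_\HH^2\leq(\epsilon\log T)^{-1}\int u^2d\xi$. The norms $\|\cdot\|_\circ$ and $\|\cdot\|_s$ therefore agree on this space up to a factor $1+o(1)$, and the first group contributes at most $(1+o(1))\IMSE(s)$. By (\ref{floor}), the second group contributes $o(m_-^d)/(\epsilon T)$.

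For $u_j$ in the third group, put $r_j=u_j-\Pi_{m_+}u_j$. Orthogonality to $\Pi_{m_+}u_j$ reads
\[
\tfrac12\|\Pi_{m_+}u_j\|_\HH^2+\int u_j(u_j-r_j)\,d\xi=0 ,
\]
which implies $\int u_j^2d\xi\leq\int r_j^2d\xi$. Bessel's inequality and (\ref{taylor}) give $\sum_jr_j(x)^2\leq2/T$ on $Q$. By (\ref{floor}), the third group contributes at most $2\xi(Q)/(\epsilon T^2)=O(1/T)$.

In view of (\ref{glow}), we have shown that $2\,\IMSE(2s)\leq(1+o(1))\IMSE_T^*$. Hence
\[
N(T)\leq N(2T)\leq N(2T_1)\leq2T_1\,\IMSE(2s)\leq(1+C\epsilon)(1+o(1))N(T).
\]
Since $\epsilon$ is arbitrary, $N(2T)/N(T)\to1$, and Theorem \ref{general}(ii) applies. $\blacksquare$

\end{document}
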